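# Covariance Matching Does Not Always Save Steps: Posterior-Negentropy Geometry of Gaussian Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model replaces each reverse transition by a Gaussian. Matching the full covariance is known to reduce the path KL divergence of a $T$-step model from order $1/T$ to order $1/T^2$, but the sharp dependence on dimension has remained open. We determine it using the posterior-negentropy identity of Goyal and Yadav. If the normalized denoising covariance is at most $L$, the worst-case divergence on a fixed noise interval is $\Theta(\min\{d/T,Ld/T^2\})$, even with the best schedule and the best Gaussian kernels. Unrestricted data behave like $L=d$ and need linearly many steps. Every isotropic log-concave law attains the optimal rate $d/T^2$, without smoothness, early stopping or logarithmic factors. Finally, the obstruction also affects the generated sample: both standard and covariance-matched samplers can need nearly linearly many steps in the intrinsic dimension to reach constant total variation.

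## 1 Introduction

A denoising diffusion probabilistic model (DDPM) generates a sample through a chain of Gaussian transitions (Ho et al., 2020). The true reverse transitions are generally not Gaussian, so even a perfectly trained model makes an error. A natural measure of this error is the path divergence

$$
\mathrm{KL}(\text{true reverse chain}\,\|\,\text{model chain}).
$$

It equals the excess of the variational training loss over the data entropy, and it bounds the divergence of the generated sample.

With isotropic transitions, the path divergence after $T$ steps in dimension $d$ is $\widetilde O(d/T)$ (Benton et al., 2024). Fitting the transition covariance can improve this (Bao et al., 2022). For Hessian-based covariances, Liang et al. (2025) obtain a KL bound of $\widetilde O(d^3/T^2)$. Akhtar et al. (2026) prove a path bound of $O(1/T^2)$ with a constant polynomial in $d$. These results identify the order in $T$ but leave a basic question open: how many Gaussian steps does a high-dimensional distribution need when every mean, covariance and noise level is chosen optimally?

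We answer it with an idea from a different problem. In their study of power tempering, Goyal and Yadav (2026) separate a denoising posterior into its moment-matched Gaussian and its *negentropy*, the divergence from that Gaussian. They show that negentropy accumulates along the heat flow at a rate given by a squared, whitened third cumulant. A reverse transition is itself a denoising posterior, whose prior is the next noisy marginal. Their identity therefore measures exactly the error that no Gaussian transition can remove.

Let $\mathcal E$ denote this error summed over the chain. Suppose that $\mathbb E\|X\|^2\le d$ and that the posterior covariance, divided by the noise variance, is at most $LI$, where $1\le L\le d$. Between signal-to-noise ratios $1$ and $2$, we prove

$$
\sup_{\text{data}}\ \inf_{\text{schedule}}\ \mathcal E\ \asymp\ \min\Big\{\frac dT,\ \frac{Ld}{T^2}\Big\}. \tag{1}
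$$

The second-order rate thus begins at $T\asymp L$. Without a covariance assumption, the rate is $\min\{d/T,d^2/T^2\}$, and this persists on longer noise intervals up to logarithmic factors. In the worst case, covariance matching gains nothing in order until $T$ reaches $d$.

Log-concave data behave differently. Each step costs a small fraction of the posterior negentropy that it removes, and these costs telescope. For every isotropic log-concave law, one schedule running from pure noise to the clean sample gives

$$
\mathcal E\le \frac{Cd}{T^2}. \tag{2}
$$

Here $O(\sqrt d)$ steps suffice for constant error, whereas diagonal covariances can require $\Omega(d)$.

We also show that the linear obstruction is visible in the output. For a law on at most $e^k$ points, the standard and covariance-matched samplers both need $\Omega(k/\log^3k)$ steps to reach total variation $1/4$, under every schedule.

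## 2 Related Work

The closest results are the second-order bounds of Liang et al. (2025), Reeves and Pfister (2025), and Akhtar et al. (2026). The contributions here are the sharp dimension dependence, the log-concave theorem, and lower bounds valid for every schedule. Our evolution formula is an averaged, finite-horizon form of the identity of Goyal and Yadav (2026). Appendix G gives further comparisons and credits.

## 3 Gaussian Steps Through the Diffusion Channel

Let $X\sim p$ on $\mathbb R^d$ have finite moments of all orders. Index the channel $aX+\sigma Z$ by its signal-to-noise ratio $s=a^2/\sigma^2$ and multiply it by $a/\sigma^2$. The reverse process becomes the Markov process

$$
Y_s=sX+W_s,
$$

where $W$ is an independent Brownian motion. This rescaling preserves Gaussian kernels and divergences. Define

$$
m_s=\mathbb E[X\mid Y_s],\qquad A_s=\operatorname{Cov}(X\mid Y_s),\qquad B_s=sA_s,
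$$

and the slices of the posterior third cumulant,

$$
K_{s,i}=\mathbb E\big[(X-m_s)_i\,(X-m_s)(X-m_s)^\top\mid Y_s\big].
$$

A *schedule* is a deterministic sequence $s_0<\dots<s_T$, which may depend on $p$. If $s_0=0$, the first transition is the model's Gaussian prior. For log-concave densities we also allow $s_T=\infty$, with $Y_\infty=X$. Throughout, $c$ and $C$ are universal positive constants.

### 3.1 The cost of a Gaussian step

For a law $\pi$, let $\nu(\pi)$ be its KL divergence from the Gaussian with the same mean and covariance. Put

$$
\Delta(a,b)=\mathbb E\,\nu\big(\operatorname{Law}(Y_b\mid Y_a)\big),\qquad
\mathcal E=\sum_{n=1}^T\Delta(s_{n-1},s_n).
$$

For a step from $a$ to $a+h$, the moment-matched kernel is

$$
\Gamma=\mathcal N(Y_a+hm_a,\ hI+h^2A_a).
$$

For a step to infinity it is $\mathcal N(m_a,A_a)$.

**Proposition 1 (Irreducible path error).** *Let $P$ be the law of $(Y_{s_0},\dots,Y_{s_T})$. Let $\widehat P$ be a Markov chain with the same initial law and nondegenerate Gaussian kernels $\widehat\Gamma_n$. Then*

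$$
\mathrm{KL}(P\|\widehat P)=\mathcal E+\sum_{n=1}^T\mathbb E\,\mathrm{KL}(\Gamma_n\|\widehat\Gamma_n). \tag{3}
$$

*Proof.* Apply the chain rule. The function $\log(\Gamma_n/\widehat\Gamma_n)$ is quadratic, so its expectation is the same under the true kernel and under $\Gamma_n$. ∎

### 3.2 The accumulated-skewness formula

For $M\succeq0$, write

$$
Q_s(M)=\sum_i\|M^{1/2}K_{s,i}M^{1/2}\|_F^2=\sum_i\operatorname{tr}(MK_{s,i}MK_{s,i}).
$$

This quantity is increasing in $M$ in the positive-semidefinite order. Given $Y_a$, the best affine estimate of $X$ from $Y_{a+u}$ is

$$
\widehat m_{a+u}=m_a+A_a(I+uA_a)^{-1}(Y_{a+u}-Y_a-um_a).
$$

**Theorem 2 (Exact step cost).** *For $0\le a<b<\infty$,*

$$
\Delta(a,b)=\frac14\int_a^b\mathbb E\,Q_s\Big(\big(A_s+(b-s)^{-1}I\big)^{-1}\Big)\,ds, \tag{4}
$$

*and also*

$$
\Delta(a,b)=\frac12\int_a^b\mathbb E\|m_s-\widehat m_s\|^2\,ds. \tag{5}
$$

The integrand in (4) increases with $b$, so refining a schedule never increases $\mathcal E$. The proof is in Appendix B.

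## 4 Covariance Geometry of the Step Cost

The third cumulant is the volatility of the posterior covariance. Its accumulated size can therefore be bounded through the covariance alone.

**Theorem 3 (Covariance control).** *Suppose that $0<s_0<s_T<\infty$ and $s_n\le(1+\eta)s_{n-1}$ for all $n$. Put $\Lambda=\log(s_T/s_0)$, and let $\mathcal I$ be the mutual information between $X$ and $Y_{s_T}$. For $L\ge1$, define*

$$
r_L=\sup_{s_0\le s\le s_T}\mathbb E\big[\operatorname{tr}(B_s^3)\mathbf 1\{\|B_s\|_{\rm op}>L\}\big].
$$

*Then*

$$
\mathcal E\le\min\big\{\eta\,\mathcal I,\ \ \eta^2\big(L\mathcal I+(1+\Lambda)r_L\big)\big\}. \tag{6}
$$

A geometric schedule has $\eta\le2\Lambda/T$ when $T\ge\Lambda$. If $\mathbb E\|X\|^2\le d$, then $\mathcal I\le\frac d2\log(1+s_T)$, which proves the upper bound in (1). An initial step from $0$ to $s_0$ adds at most $s_0d/2$. The proof is in Appendix C.

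### 4.1 Two regimes

**Corollary 4 (Arbitrary data).** *Use a geometric schedule with $T\ge\Lambda$. If $\mathbb E\|X\|^2\le d$, then*

$$
\mathcal E\le \frac{C\Lambda^2\big(d^2\log(1+s_T)+1+\Lambda\big)}{T^2}.
$$

*If instead the support of $p$ is covered by at most $e^k$ balls of radius $\sqrt{k/s_T}$, with $k\ge1$, then in every ambient dimension*

$$
\mathcal E\le \frac{C\Lambda^2(k^2+\Lambda)}{T^2}.
$$

For log-concave data, the whitening in (4) gives more. Define

$$
N(s)=\mathbb E\,\nu\big(\operatorname{Law}(X\mid Y_s)\big),\qquad N(\infty)=0.
$$

In particular, $N(0)=\nu(p)$.

**Theorem 5 (Log-concave data).** *Let $p$ be a log-concave density. For $0\le a<b\le\infty$,*

$$
\Delta(a,b)\le\Big(1-\frac ab\Big)^2\big(N(a)-N(b)\big). \tag{7}
$$

*Hence a geometric schedule has $\mathcal E\le\Lambda^2\nu(p)/T^2$.*

*Moreover, for every $T$ there is a schedule from $0$ to $\infty$ on which $\mathcal E\le Cd/T^2$ for all $d$ and all log-concave densities with mean zero and identity covariance.*

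The first bound involves no dimension. The second covers nonsmooth targets, including uniform laws on isotropic convex bodies. Its case $T=1$ is the entropy form of the slicing theorem (Bobkov and Madiman, 2011; Klartag and Lehec, 2025). The proof, in Appendix D, uses a theorem of Letwin (2026).

### 4.2 Sharpness for every schedule

**Theorem 6 (Path lower bound).** *For every $1\le L\le d$, there is a law on $\mathbb R^d$ with $\mathbb E\|X\|^2\le d$ and $B_s\preceq LI$ for $s\le2$ such that, for every $T$ and every schedule with $s_0\le1$ and $s_T\ge2$,*

$$
\mathcal E\ge c\min\Big\{\frac dT,\frac{Ld}{T^2}\Big\}.
$$

*For $L=1$, the law can be taken isotropic and log-concave.*

For large $L$, the construction consists of independent blocks. In each block, the posterior mean moves a distance of order $\sqrt L$ during an interval of length about $1/L$. An affine estimate cannot follow this movement within a longer step. The interval occurs at a random location, so a schedule cannot concentrate its steps there. The proof is in Appendix E.

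### 4.3 Beyond path divergence

A large path divergence need not imply an inaccurate final sample. The next result concerns the sample directly.

**Theorem 7 (Endpoint lower bound).** *For every sufficiently large $k$, there is a law on at most $e^k$ points, in dimension $O(k^5)$ and with $\|X\|^2\le k$, with the following property. Take any schedule with $s_0=0$ and $2\le s_T<\infty$. Start from $\widehat Y_0=0$, and make each step from $(s,y)$ of length $h$ using*

$$
\mathcal N(y+hm_s(y),\Sigma),\qquad hI\preceq\Sigma\preceq hI+h^2A_s(y).
$$

*Then*

$$
\mathrm{TV}\big(\operatorname{Law}(Y_{s_T}),\operatorname{Law}(\widehat Y_{s_T})\big)\ge\frac12-\frac{CT\log^3k}{k}.
$$

The two extreme choices of $\Sigma$ are the standard DDPM and full covariance matching. When $s_T$ is polynomial in $k$, Corollary 4 gives constant accuracy in $\widetilde O(k)$ steps, so the exponent of $k$ is sharp. The proof is in Appendix F.

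## 5 A Likelihood Application: The Variational Bound

For a chain from $0$ to $\infty$, the expected negative evidence lower bound is $H(p)+\mathrm{KL}(P\|\widehat P)$, where $H$ is differential entropy. Proposition 1 separates its excess into the irreducible cost $\mathcal E$ and the error of the learned means and covariances.

For isotropic log-concave data, the irreducible cost is at most $C/T^2$ nats per coordinate. With exact moments, data processing then gives $\mathrm{KL}(p\|\widehat p)\le\varepsilon$ after $O(1+\sqrt{d/\varepsilon})$ steps.

Off-diagonal entries are essential for this gain in the variational bound. Appendix E gives an isotropic log-concave law on which every diagonal-covariance chain has path divergence at least $cd/T$.

## 6 Conclusion

The unavoidable error of a Gaussian diffusion sampler is accumulated posterior skewness. Covariance matching reduces the worst-case number of steps for constant path error from order $d$ to order $\sqrt d$ on isotropic log-concave data. On unrestricted data, the number remains linear up to logarithms.

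The lower bounds cover schedules tuned to the distribution, but not schedules chosen during sampling. The endpoint bound is sharp in intrinsic dimension and does not establish a linear bound in ambient dimension. We also count transitions, without addressing the cost of learning or applying a full covariance.

## Appendix A. Notation and Standard Identities

The innovation $\overline W_s=Y_s-\int_0^sm_r\,dr$ is a Brownian motion. The stochastic localization equations (Eldan, 2013) are

$$
dm_s=A_s\,d\overline W_s,\qquad dA_s=\sum_iK_{s,i}\,d\overline W_{s,i}-A_s^2\,ds. \tag{8}
$$

Our moment assumption makes every stochastic integral with a polynomially bounded integrand in the posterior moments a martingale. The I–MMSE formula (Guo et al., 2005) is

$$
I(X;Y_s)=\frac12\int_0^s\mathbb E\operatorname{tr}A_r\,dr. \tag{9}
$$

If $p$ is log-concave, so are its posteriors and $p_\tau=p*\mathcal N(0,\tau I)$. Moreover, $A_s\preceq I/s$ and $0\preceq-\nabla^2\log p_\tau\preceq I/\tau$ (Brascamp and Lieb, 1976).

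Theorem 1.2 of Letwin (2026) states that, for every isotropic log-concave $\xi$ and symmetric matrix $M$,

$$
\operatorname{Var}(\xi^\top M\xi)\le8\|M\|_F^2. \tag{10}
$$

Finally, there are $M\ge2$ unit vectors with pairwise inner products at most $\rho$ in absolute value in dimension $O(\rho^{-2}\log M)$. This follows from Hoeffding's inequality and a union bound for normalized random sign vectors.

## Appendix B. Proof of the Exact Step Cost

Given $Y_a$, the increment over a step of length $h=b-a$ is $hX+\sqrt hZ$. Subtract its entropy from that of the matched Gaussian and use (9). This gives

$$
\Delta(a,b)=\frac12\mathbb E\log\det(I+hA_a)-\frac12\int_a^b\mathbb E\operatorname{tr}A_s\,ds. \tag{11}
$$

Set $G_s=I+(b-s)A_s$. By (8),

$$
dG_s=-A_sG_s\,ds+(b-s)\sum_iK_{s,i}\,d\overline W_{s,i}.
$$

Since $G_s\succeq I$, Itô's formula yields

$$
\frac d{ds}\mathbb E\log\det G_s=-\mathbb E\operatorname{tr}A_s-\frac12\mathbb E\,Q_s\big((b-s)G_s^{-1}\big).
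$$

Integrate, use $G_b=I$, and substitute in (11). The trace terms cancel, proving (4).

The conditional mean squared error of $\widehat m_{a+u}$ is $\operatorname{tr}\big(A_a(I+uA_a)^{-1}\big)$. Its integral over $[0,h]$ is $\log\det(I+hA_a)$. Since $m_s=\mathbb E[X\mid Y_a,Y_s]$,

$$
\mathbb E\|X-\widehat m_s\|^2-\mathbb E\operatorname{tr}A_s=\mathbb E\|m_s-\widehat m_s\|^2.
$$

Thus (11) also gives (5). ∎

## Appendix C. Proof of the General Upper Bounds

*Proof of Theorem 3.* Put $g(s)=\mathbb E\operatorname{tr}A_s$ and $f(s)=\mathbb E\operatorname{tr}A_s^2$. By (8),

$$
g'=-f,\qquad f'=\mathbb E\,Q_s(I)-2\,\mathbb E\operatorname{tr}A_s^3.
$$

Because $g$ decreases, integration by parts and (9) give

$$
\int_{s_0}^{s_T}sf(s)\,ds\le2\mathcal I-\mathbb E\operatorname{tr}B_{s_T}. \tag{12}
$$

Within a step $[a,b]$, we have $b-s\le\eta s$. Using $\log\det(I+hA)\le h\operatorname{tr}A$ in (11),

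$$
\Delta(a,b)\le\frac12\int_a^b(b-s)f(s)\,ds.
$$

Hence $\mathcal E\le\eta\mathcal I$. The same determinant inequality gives $\Delta(0,s_0)\le s_0\operatorname{tr}A_0/2$.

The matrix in (4) is at most $(b-s)I$. Therefore

$$
\frac{4\mathcal E}{\eta^2}\le\int_{s_0}^{s_T}s^2\,\mathbb E\,Q_s(I)\,ds
\le\mathbb E\operatorname{tr}B_{s_T}^2+2\int_{s_0}^{s_T}\mathbb E\operatorname{tr}B_s^3\,\frac{ds}s,
$$

where we integrated $s^2f'$ by parts and dropped negative terms. Splitting eigenvalues at $L\ge1$ gives

$$
\mathbb E\operatorname{tr}B_s^{j+1}\le L\,\mathbb E\operatorname{tr}B_s^j+r_L,\qquad j=1,2.
$$

By (12), $4\mathcal E/\eta^2\le4L\mathcal I+(1+2\Lambda)r_L$. This proves (6). ∎

*Proof of Corollary 4.* For any estimator $\widetilde X(Y_s)$,

$$
\operatorname{tr}B_s\le s\,\mathbb E[\|X-\widetilde X\|^2\mid Y_s].
$$

Under the covering assumption, let $z(X)$ be a center within $\sqrt{k/s_T}$ of $X$. Let $\widetilde X$ be a nearest center to $Y_s/s=X+Z/\sqrt s$. Comparing distances to these two centers gives

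$$
\sqrt s\,\|\widetilde X-z(X)\|\le2G+2\sqrt k.
$$

Here $G$ is the maximum of zero and the projections of $Z$ on the unit directions from $z(X)$ to the other centers. Thus $s\|X-\widetilde X\|^2\le8G^2+18k$, while $\mathbb Ee^{G^2/4}\le\sqrt2e^k$. Conditional Jensen gives

$$
\mathbb E\exp(\operatorname{tr}B_s/32)\le e^{2k}.
$$

For $x>128k$, we have $x^3\le Ce^{-2k}e^{x/32}$. Hence $r_{128k}\le C$. Conditioning on $z(X)$ also gives $\mathcal I\le k+k/2$, and (6) proves the second claim.

For the first claim, take $\widetilde X=Y_s/s$. The same exponential bound holds with $k=d$. Use $L=128d$ and $\mathcal I\le\frac d2\log(1+s_T)$. ∎

## Appendix D. Why Log-Concave Data Need Few Steps

**Negentropy as a budget.** Under the posterior, $\xi=A_s^{-1/2}(X-m_s)$ is isotropic and log-concave. Put $M_i=A_s^{-1/2}K_{s,i}A_s^{-1/2}$. As in Letwin (2026), Cauchy–Schwarz and (10) give

$$
\|M_i\|_F^2=\mathbb E[(X-m_s)_i\,\xi^\top M_i\xi\mid Y_s]\le\sqrt{8(A_s)_{ii}}\,\|M_i\|_F.
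$$

Hence $Q_s(A_s^{-1})\le8\operatorname{tr}A_s$. The martingale part of $\log\det A_s$ has quadratic-variation rate at most $d\,Q_s(A_s^{-1})$, which is integrable. Consequently,

$$
\frac d{ds}\mathbb E\log\det A_s=-\mathbb E\operatorname{tr}A_s-\frac12\mathbb E\,Q_s(A_s^{-1}). \tag{13}
$$

Since $N(s)=\frac12\mathbb E\log\det(2\pi eA_s)-H(p)+I(X;Y_s)$, we obtain

$$
N(a)-N(b)=\frac14\int_a^b\mathbb E\,Q_s(A_s^{-1})\,ds,\qquad b<\infty. \tag{14}
$$

This is the averaged Goyal–Yadav identity. For $a\le s<b$, the bound $sA_s\preceq I$ implies

$$
\big(A_s+(b-s)^{-1}I\big)^{-1}\preceq\frac{b-s}{b}A_s^{-1}\preceq\Big(1-\frac ab\Big)A_s^{-1}.
$$

Comparing (4) with (14) proves (7) for finite $b$. For $b=\infty$, (7) holds by definition. Telescoping gives the geometric-schedule bound.

Assume from now on that $p$ is isotropic. Then $\mathbb E\operatorname{tr}A_s\le d$. Equations (13) and (14) give

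$$
N(a)-N(b)\le2d(b-a),\qquad
\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\le5sd, \tag{15}
$$

where $\lambda_i$ are the eigenvalues of $A_s$. It remains to show that $N$ decays at low noise.

**A Gaussian comparison.** Let $F$ be smooth with $0\preceq\nabla^2F\preceq\beta I$. We claim that

$$
\mathbb EF(\sqrt s\,Z/2)\le\mathbb EF(X)+\beta s^2d. \tag{16}
$$

Set $U(r,x)=\mathbb EF(x+\sqrt{s-r}\,Z/2)$. By (8),

$$
\mathbb EF(m_s)-U(0,0)=\frac12\int_0^s\mathbb E\operatorname{tr}\big[(A_r^2-I/4)\nabla^2U(r,m_r)\big]\,dr.
$$

For $0<\lambda\le1/2$,

$$
\tfrac14-\lambda^2\le\tfrac13(1-\lambda)^2\le\tfrac23(\lambda-1-\log\lambda).
$$

Since $0\preceq\nabla^2U\preceq\beta I$, (15) gives $\mathbb EF(m_s)-U(0,0)\ge-5\beta s^2d/6$. Jensen's inequality gives $\mathbb EF(m_s)\le\mathbb EF(X)$, proving (16).

**Decay at low noise.** Let $X_\tau\sim p_\tau$ and $V=-\log p_\tau$. For $\alpha>0$, define

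$$
F(w)=\mathbb EV\Big(\frac{X_\tau+\alpha w}{1+\alpha}\Big)+d\log(1+\alpha)-H(p_\tau).
$$

Its Hessian lies between $0$ and $\alpha^2I/\tau$. Convexity of $V$ gives $\mathbb EV(X)\le H(p_\tau)$ and then $\mathbb EF(X)\le\alpha d$. Cross-entropy dominates entropy, so

$$
\mathbb EF(\sqrt\tau Z/\alpha)\ge H(p_{2\tau})-H(p_\tau).
$$

Apply (16) with $s=4\tau/\alpha^2$ and $\alpha=4\tau^{1/3}$:

$$
H(p_{2\tau})-H(p_\tau)\le(\alpha+16\tau/\alpha^2)d=5\tau^{1/3}d.
$$

As $\tau\to0$, $H(p_\tau)\to H(p)$. Indeed, convolution increases entropy, and lower semicontinuity of KL relative to a Gaussian gives the opposite limiting inequality. Summing over dyadic scales yields $H(p_\tau)-H(p)\le20\tau^{1/3}d$.

The matched Gaussian approximates the posterior at least as well as $\mathcal N(Y_s/s,I/s)$. The mean divergence from the latter is $H(p_{1/s})-H(p)$. Thus

$$
N(s)\le20d\,s^{-1/3}. \tag{17}
$$

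**The schedule.** Let $T=2r$. Use the points $(j/r)^3$ for $j=0,\dots,r$, followed by $(r/j)^9$ for $j=r-1,\dots,0$.

By (7) and (15), the $j$th step in the first half costs at most

$$
\frac9{j^2}\cdot\frac{6dj^2}{r^3}=\frac{54d}{r^3}.
$$

For the second half, put $N_j=N((r/j)^9)$. By (17), $N_j\le20d(j/r)^3$. Equation (7) and summation by parts bound its total cost by

$$
81\sum_{j=1}^r\frac{N_j-N_{j-1}}{j^2}\le81\Big(\frac{N_r}{r^2}+\sum_{j=1}^{r-1}\frac{2N_j}{j^3}\Big)\le\frac{Cd}{r^2}.
$$

For odd $T\ge3$, refine a finite step of the schedule for $T-1$. For $T=1$, (15) and (17) give $N(0)\le22d$. ∎

## Appendix E. Proof of the Path Lower Bound

By refinement, it suffices to bound the cost of the partition induced on a subinterval of $[1,2]$. This partition has at most $T$ steps. For log-concave data, refinement also applies to a step ending at infinity, by (14).

**Bounded $L$.** In one dimension, let $X$ be a centered unit exponential. For $s\in[1,2]$, we have $A_s\le1$. Also $K_s=\partial_yA_s$ is not identically zero, since otherwise the posterior would be Gaussian. By continuity, $\mathbb EK_s^2\ge c$ on $[1,2]$.

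Formula (4) now gives $\Delta(a,a+h)\ge ch^3$ inside this interval. Negentropy is additive over independent blocks, so $d$ independent copies have $\mathcal E\ge cd/T^2$. This proves Theorem 6 whenever $L$ is bounded by a universal constant.

**A block with an abrupt transition.** Fix a sufficiently small universal $\delta>0$, and let $R$ be sufficiently large in terms of $\delta$. Choose

$$
M=\lceil e^{(1+\delta)R^2/2}\rceil
$$

unit vectors $e_i$ with $|\langle e_i,e_j\rangle|\le\delta^2$ for $i\ne j$, in dimension at most $CR^2$. Let

$$
X=RSe_J,
$$

where $J$ is uniform and $S$ is independent and uniform on $[1,1+\delta]$. Let $\ell_s$ be the posterior log-odds of the true index $J$.

**The transition is spread out.** We claim that, for $s\in[1,1+\delta/4]$ and every interval $D\subset[-\delta R^2/4,\delta R^2/4]$,

$$
\mathbb P(\ell_s\in D)\ge|D|/R^2. \tag{18}
$$

The likelihood ratio of index $i$ against pure noise is $\exp\Psi(\langle e_i,y\rangle/(sR))$, where

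$$
\Psi(z)=\log\mathbb E\exp\Big(\frac{sR^2}2\big(z^2-(S-z)^2\big)\Big).
$$

The function $\Psi$ is increasing and $2R^2$-Lipschitz. On $[1,1+\delta]$, it is within $\delta^2R^2$ of $sR^2z^2/2$.

Fix $J=j$ and put $g_i=\langle e_i,W_s\rangle/\sqrt s$. For large $R$, the following hold together with probability at least $1/2$:

$$
|g_j|\le\delta^2R,\qquad
\sum_{i\ne j}e^{\Psi(g_i/(\sqrt sR))}\le Me^{\delta^2R^2},\qquad
\max_{i\ne j}g_i\ge(1-\delta^2)R\sqrt{1+\delta}.
$$

The second follows from Markov's inequality, since each summand has mean one. For the third, Slepian's inequality says that the maximum stochastically dominates that of standard Gaussians with common correlation $\delta^2$. The latter is $(\sqrt{1-\delta^2}+o(1))\sqrt{2\log M}$ in probability.

Adding the signal shifts each competing argument of $\Psi$ by at most $2\delta^2$. The log-sum of competing likelihood ratios is therefore $R^2((1+\delta)/2+O(\delta^2))$. For its lower bound, retain the largest term and compare its argument with $\sqrt{(1+\delta)/s}\in[1,1+\delta]$. Uniformly in $S$,

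$$
\ell_s=R^2\Big(\frac{sS^2-1-\delta}{2}+O(\delta^2)\Big),
$$

with an absolute implied constant.

For fixed $J$ and $W_s$ in this event, $\ell_s$ is a $4R^2$-Lipschitz function of $S$. It is below $-\delta R^2/4$ at $S=1$ and above $\delta R^2/4$ at $S=1+\delta$. The preimage of $D$ thus has length at least $|D|/(4R^2)$. Since $S$ has density $1/\delta$, (18) follows.

We now consider a step $[a,a+h]\subset[1,1+\delta/4]$.

**Short steps.** By (18), with probability at least $c/R^2$ some index $j$ has posterior weight $w\in[1/5,1/4]$ at time $a$. Condition on such a value of $Y_a$.

The variable $\langle e_j,X\rangle/R$ is within $\delta$ of $\mathbf 1\{J=j\}$. Its centered version $\xi$ therefore satisfies

$$
|\xi|\le1,\qquad \mathbb E\xi^3=w(1-w)(1-2w)+O(\delta)\ge1/20.
$$

The centered increment in direction $e_j$, divided by $\sqrt h$, is $V=R\sqrt h\,\xi+Z$. Put $\theta=\frac12\min\{1,R\sqrt h\}$ and $\omega=\theta/(R\sqrt h)$. Taylor's inequality gives

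$$
|\mathbb E\sin(\omega V)|\ge e^{-\omega^2/2}\,\frac{\theta^3-\theta^5}{120}\ge c\theta^3.
$$

The same expectation vanishes under the matched Gaussian. Pinsker's inequality yields

$$
\Delta(a,a+h)\ge cR^{-2}\min\{1,hR^2\}^3. \tag{19}
$$

**Long steps.** Suppose that $hR^2$ exceeds a sufficiently large constant depending on $\delta$. By (18), the event

$$
-hR^2/4\le\ell_a\le-hR^2/5
$$

has probability at least $h/20$. Condition on $(X,Y_a)$ in this event, with $J=j$.

Let $\mu_1$ and $\mu_0$ be the running posterior means restricted to index $j$ and to its complement. Itô's formula for the two likelihoods gives

$$
d\ell_s=\tfrac12\big(\|X-\mu_0\|^2-\|X-\mu_1\|^2\big)\,ds+\langle\mu_1-\mu_0,dW_s\rangle.
$$

We have $\|X-\mu_1\|\le\delta R$ and $(1-\delta)R\le\|X-\mu_0\|\le2(1+\delta)R$. The drift therefore lies in $[R^2/3,3R^2]$. Thus $\ell_a$ plus the integrated drift reaches zero at an elapsed time $u_*\in[h/15,3h/4]$.

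The martingale has quadratic variation at most $9hR^2$. By Doob's inequality, its absolute value stays below $\delta hR^2$ with probability at least $1/2$. On this event, the weight of $j$ is at most $\delta$ before $u_*-6\delta h$ and at least $1-\delta$ after $u_*+6\delta h$. Consequently,

$$
F(u)=\langle e_j,X-m_{a+u}\rangle
$$

is at least $3R/4$ in the first period and at most $R/4$ in the second.

For the affine estimate, $\langle e_j,X-\widehat m_{a+u}\rangle=\varphi(u)-\zeta(u)$, where

$$
\varphi(u)=\langle e_j,(I+uA_a)^{-1}(X-m_a)\rangle,\qquad
\zeta(u)=\langle e_j,A_a(I+uA_a)^{-1}(W_{a+u}-W_a)\rangle.
$$

These satisfy $|\varphi'(u)|\le R/u$ and $\mathbb E[\zeta(u)^2\mid X,Y_a]\le1/u$.

Pair each $u\in[u_*-7\delta h,u_*-6\delta h]$ with $u+13\delta h$. For small $\delta$, both times lie in $[h/20,h]$, and their values of $\varphi$ differ by at most $R/4$. Their values of $F$ differ by at least $R/2$. Hence, on the Doob event,

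$$
\int_{h/20}^h(F-\varphi)^2\,du\ge\delta hR^2/32.
$$

Apply (5) and $(x+y)^2\ge x^2/2-y^2$. We obtain

$$
\Delta(a,a+h)\ge\frac12\cdot\frac h{20}\Big(\frac{\delta hR^2}{128}-\log20\Big)\ge ch^2R^2. \tag{20}
$$

**Summation and products.** Together, (19) and (20) give

$$
\Delta(a,a+h)\ge ch\min\{hR^2,h^2R^4\}.
$$

Steps of length at least $\delta/(8T)$ cover at least half of $[1,1+\delta/4]$. One block therefore costs at least $c\min\{R^2/T,R^4/T^2\}$.

For large $L$, take $R^2=L/C$, with $C\ge8$ large enough that a block has dimension at most $L$. Use $\lfloor d/L\rfloor$ independent blocks and set the remaining coordinates to zero. Then $\|X\|^2\le d$ and $B_s\preceq4sR^2I\preceq LI$ for $s\le2$. Adding the block costs proves Theorem 6. ∎

**Diagonal covariances.** For even $d$, rotate each pair of independent centered exponentials by $45^\circ$. Before rotation, their posterior variances $v_1,v_2$ are independent, identically distributed and nonconstant. They are at most one on $[1,2]$.

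For a step inside this interval, the matched kernel of a rotated pair has correlation $r$ with $|r|\ge h|v_1-v_2|/4$. Its divergence from any diagonal Gaussian is at least $-\frac12\log(1-r^2)\ge r^2/2$. By (3), the step costs at least $cdh^2$.

If steps contained in $[1,2]$ cover half of it, their total cost is at least $cd/T$. Otherwise one step overlaps the interval in length at least $1/4$, and the bounded-$L$ estimate gives cost at least $cd$.

## Appendix F. Proof of the Endpoint Lower Bound

We may assume $T\le k$. Put

$$
R^2=k,\qquad \lambda=\log R,\qquad \rho=R^{-4},\qquad \theta=R^{-8},\qquad v=\frac1{2000\lambda^2}.
$$

**The distribution.** Give the origin mass $1/2$. Let $r=\lfloor R^2/(4\log2)\rfloor$. For each level $i=r+1,\dots,2r$, add $2^i$ atoms, each of mass $2^{-i}/(2r)$.

There are $M\le2e^{R^2/2}$ nonzero atoms. Place them at $Re_j$, using unit vectors with pairwise inner products at most $\rho$ in absolute value. Dimension $O(k^5)$ suffices.

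Write $\pi_j$ for the mass of atom $j$. Its posterior log-odds against the origin are

$$
z_j(s,y)=\log(2\pi_j)+R\langle e_j,y\rangle-sR^2/2.
$$

Given $X=Re_j$ and $s\ge2$, this is Gaussian with mean at least $sR^2/5$ and variance $sR^2$. Thus the event $\{\max_jz_j\ge\log v\}$ has probability at least $1/2-e^{-ck}$ at the true endpoint. We show that the sampler rarely reaches it at any grid time.

**One coordinate of the sampler.** Fix $j$, write $z=z_j$, and put $x=hR^2$ for a step of length $h$. The posterior weight of $j$ is at most $e^z$. The increment of $z$ is therefore

$$
x(\alpha-\tfrac12)+\sqrt{x+x^2\beta}\;g,\qquad |\alpha|\le e^z+\rho,\qquad 0\le\beta\le e^z+\rho^2. \tag{21}
$$

Here $\alpha$ and $\beta$ are determined by the past. For fixed $j$, the successive variables $g$ are independent standard Gaussians.

Say that $j$ *enters* at the first grid time when $z\ge\log\theta$. Let $\widetilde z$ start at $\log(2\pi_j)$ and follow (21) with the same Gaussians but with $\alpha=\beta=0$.

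Except with probability $2MTe^{-2R^2}\le e^{-ck}$, all these Gaussians, for all atoms, have absolute value at most $2R$. Since $\sqrt{x+x^2\beta}-\sqrt x\le x\sqrt\beta$, up to and including entry we then have

$$
|z-\widetilde z|\le sR^2\big(\theta+\rho+2R\sqrt{\theta+\rho^2}\big)\le s. \tag{22}
$$

**After entry.** Let $q=1-1/\lambda$ and $f(z)=\min\{1,(e^z/v)^q\}$. While $z<\log v$, both $|\alpha|$ and $\beta$ are at most $2v$.

If $x\le640\lambda$, then $\alpha+x\beta/2\le1/(2\lambda)$. The Gaussian moment formula applied to (21) shows that the conditional expectation of $f$ does not increase.

If $x>640\lambda$, the increment has mean at most $-x/4$ and variance at most $2x^2/(640\lambda)$. It is positive with probability at most $R^{-10}$. The conditional expectation of $f$ thus increases by at most $R^{-10}$.

Stop when $z\ge\log v$. From an entry value $z\ge\log\theta$, the probability of reaching this threshold is at most

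$$
f(z)+TR^{-10}\le C\min\{1,e^z/v\}. \tag{23}
$$

We used $\theta^{-1/\lambda}=e^8$ and $TR^{-10}\le\theta$.

**Early entries.** Fix a grid time $s\le2$. By (22) and (23), entries at this time contribute at most

$$
C\sum_j\mathbb E\big[e^{\widetilde z_j}\psi(\widetilde z_j)\big],\qquad
\psi(z)=\min\{e^{-z},v^{-1}\}\mathbf 1\{z\ge\log\theta-2\}.
$$

By Gaussian exponential tilting, the sum equals

$$
\frac1r\sum_{i=r+1}^{2r}\mathbb E\,\psi\big(-i\log2-\log r+sR^2/2+R\sqrt s\,g\big).
$$

The sum of $\psi$ over any progression with spacing $\log2$ is at most $C\lambda/v$. Each early grid time therefore contributes at most $C\lambda^3/R^2$.

**Late entries.** At a grid time $s>2$, (22) shows that entry requires $\widetilde z_j\ge\log\theta-s$. Apply Markov's inequality with exponent $3/4$. Hölder's inequality gives $\sum_j(2\pi_j)^{3/4}\le M^{1/4}$, so the total probability is at most

$$
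\theta^{-3/4}e^{3s/4}M^{1/4}e^{-3sR^2/32}\le e^{-ck}.
$$

Summing over grid times, the sampler reaches $\{\max_jz_j\ge\log v\}$ with probability at most $CT\log^3k/k$. Comparing with its probability at the true endpoint proves Theorem 7. ∎

## Appendix G. Extended Related Work

**Path divergence and moment matching.** Benton et al. (2024) introduced the use of the covariance dynamics (8) to obtain nearly linear first-order bounds. Potaptchik et al. (2025) obtained such bounds in intrinsic dimension. The first term of (6) is a version of that analysis. Reeves and Pfister (2025) express discretization error through information identities and study the gain from matching higher moments. Liang et al. (2025) and Akhtar et al. (2026) establish second-order rates for covariance-based samplers. Theorems 3, 5 and 6 determine the dimension factor and the number of steps at which the second-order rate begins.

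**Endpoint guarantees.** For standard DDPM, Li and Yan (2025) prove total variation $\widetilde O(d/T)$. Jiao et al. (2025) prove endpoint KL $\widetilde O(d\min\{d,L^2\}/T^2)$ under a relaxed smoothness condition with parameter $L$. These bounds do not control the variational loss. Chen et al. (2026) reach high accuracy by rejection sampling, whose transitions lie outside the Gaussian class. Xun and Price (2026) prove a lower bound of $\widetilde\Omega(\sqrt d)$ for general algorithms with approximate score queries. Theorem 7 treats a narrower class of algorithms, but allows exact means and covariances.

**Proof ingredients.** The separation of covariance from negentropy, and the whitened source term in (4) and (14), come from Goyal and Yadav (2026). They use these for local expansions of tempered scores in fixed dimension. Our derivation uses the calculus of Eldan (2013). Comparison (16) adapts the martingale comparison of Eldan and Lehec (2014), and the subsequent convexity argument follows an idea of Cover and Zhang (1994). Abrupt recovery among nearly orthogonal signals is the all-or-nothing phenomenon (Niles-Weed and Zadik, 2020). Narrow informative noise windows also underlie the bound of Xun and Price. Our constructions spread the transition over an interval within a single distribution, which makes the lower bounds hold for every schedule.
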